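# The Exact Integrality Gap of a Compact LP for Restricted Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Restricted Assignment problem, every job has a size and a set of machines that may process it, and the maximum load is to be minimized. Jansen and Rohwedder introduced a relaxation $\mathrm{LP}_2$ with $O(n^3)$ variables and constraints, and placed its integrality gap between $5/3$ and $11/6$.

We show that this gap is exactly $9/5$. The upper bound carries over to the stronger configuration LP. It also yields a relaxation of size $O(n^2/\varepsilon)$ with gap at most $9/5+\varepsilon$. The proof is homological. It gives a polynomial time $9/5$-estimation of the optimal makespan, but no efficient way to find the allocation.

**Keywords and phrases.** Linear programming, integrality gap, makespan, restricted assignment, topological methods

## 1 Introduction

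We study the allocation of jobs $\mathcal J$ to machines $\mathcal M$, where job $j$ has size $p_j>0$ and must go to a machine in $\Gamma(j)\subseteq\mathcal M$. The load of a machine is the total size of its jobs. We want to minimize the largest load, called the makespan.

Lenstra, Shmoys, and Tardos [11] gave a 2-approximation. Svensson [14] showed that the configuration LP of Bansal and Sviridenko [3] has integrality gap at most $33/17$, and Jansen and Rohwedder [9] lowered this to $11/6$. To our knowledge, this is still the best published bound (see, e.g., [7]). The configuration LP has exponential size, but in [10] the same two authors obtained $11/6$ for a weaker relaxation $\mathrm{LP}_2$ of cubic size. They also gave instances on which its gap approaches $5/3$.

In this paper we determine the gap of $\mathrm{LP}_2$ by moving both bounds to $9/5$. Only the makespan objective is considered. We make no claim about the max-min objective, which is also treated in [10].

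The earlier upper bounds come from local search. We instead collect all partial allocations in a chain complex and show that its homology vanishes in low degrees. This forces a complete allocation to exist. The vanishing is proved by removing machines and jobs one at a time, until every remaining job is just a conflict between two machines. At that point a spectral argument applies.

**Notation.** We write $n=|\mathcal J|+|\mathcal M|$, $p(F)=\sum_{j\in F}p_j$, and $t_+=\max\{t,0\}$. The optimal makespan is OPT. All homology has real coefficients.

### 1.1 Linear programming relaxations

Each relaxation is a feasibility problem with a parameter $T$. Its integrality gap is the supremum of $\mathrm{OPT}/T$ over all instances and all feasible $T$. A *fractional allocation* is a vector $x\ge0$ with $\sum_i x_{ij}=1$ for every job $j$, and $x_{ij}=0$ for $i\notin\Gamma(j)$.

▶ **Definition 1** ($\mathrm{LP}_r$ [10])**.** Find a fractional allocation such that for every machine $i$,
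$$(x_{ij})_{j\in\mathcal J}\in\operatorname{conv}\{\chi\in[0,1]^{\mathcal J}: p^{\mathsf T}\chi\le T,\ \chi_j\in\{0,1\}\text{ if } rp_j>T\}.$$

In [10] a job may be covered more than once. This does not affect feasibility, since the convex hull is closed under decreasing coordinates towards $0$. The configuration LP is obtained by requiring all coordinates of $\chi$ to be integral.

### 1.2 Other related work

When every job has at most two machines, Ebenlendr, Krčál, and Sgall [6] give a compact LP with gap $7/4$. On general instances that LP has gap 2. For the max-min objective, Davies, Rothvoss, and Zhang [5] give a relaxation of size $O(n^2)$ with gap at most 4.

Topological methods were applied to the max-min objective by Haxell and Szabó [8]. They build on the Hall-type theorem of Aharoni and Haxell [2] and Meshulam [12], and on Meshulam's inductive connectivity bounds [13]. Boehmer and Huang [4] reach a gap of $3.4$ for the max-min configuration LP by stopping the induction early and invoking the spectral bound of Aharoni, Berger, and Meshulam [1]. Our proof has the same outline, applied to a different complex. The idea of valuing a job at its size, capped at a constant, comes from the dual solutions in [14, 9, 10].

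### 1.3 Our contribution

▶ **Theorem 2.** *The integrality gap of $\mathrm{LP}_2$ for the makespan objective is exactly $9/5$.*

The lower bound extends to every level of the hierarchy.

▶ **Theorem 3.** *Let $q\ge2$ be an integer and $r\le(3q-1)/2$. For the makespan objective, $\mathrm{LP}_r$ has integrality gap at least $(5q-1)/(3q-1)$.*

Thus $\mathrm{LP}_3$ and $\mathrm{LP}_4$ have gap at least $7/4$, and every $\mathrm{LP}_r$ has gap above $5/3$. The lower bounds in [10] tend to $3/2$ as $r$ grows.

At an arbitrarily small loss, the size can be reduced from cubic to quadratic.

▶ **Corollary 4.** *For every $\varepsilon\in(0,1]$ and every $T$, one can write down an LP with $O(n^2/\varepsilon)$ variables and constraints that is feasible if $\mathrm{OPT}\le T$ and infeasible if $\mathrm{OPT}>(9/5+\varepsilon)T$.*

After scaling the sizes to integers, binary search finds the least integer $T$ for which $\mathrm{LP}_2$ is feasible. By Theorem 2, $T\le\mathrm{OPT}\le 9T/5$.

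▶ **Corollary 5.** *The optimal makespan can be estimated within a factor of $9/5$ in polynomial time.*

## 2 Compact linear program

We first isolate the constraints that the proof uses. From now on, scale to $T=1$ and let
$$\theta=4/5.$$
A job is *small* if $p_j\le1/2$, *medium* if $1/2<p_j<\theta$, and *huge* if $p_j\ge\theta$. Let $A_{i,b}=\sum_{j:p_j\ge b}x_{ij}$.

The *threshold LP* is declared infeasible if some $p_j>1$. Otherwise it asks for a fractional allocation such that, for every machine $i$,
$$\sum_j p_jx_{ij}\le1,\tag{1}$$
$$\sum_{j:p_j>1/2}x_{ij}\le1,\tag{2}$$
$$\sum_{j\text{ small}}p_j\,(x_{ij}+A_{i,b}-1)_+\le(1-b)A_{i,b}\quad\text{for every size $b$ of a huge job.}\tag{3}$$
Constraints (1) and (2) are those of [6]. Constraint (3) becomes linear with one auxiliary variable per positive part. With $h$ distinct huge sizes, there are $O((h+1)n^2)$ variables and constraints.

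▶ **Lemma 6.** *Every solution of $\mathrm{LP}_2$ solves the threshold LP.*

**Proof.** Each vector $\chi$ in Definition 1 contains no job larger than $1$ and at most one job larger than $1/2$. This gives $p_j\le1$ and (2), and (1) is immediate.

In the convex combination for machine $i$, the vectors containing a job of size at least $b$ have total weight $A_{i,b}$. Each has small load at most $1-b$. The other vectors contribute at most $1-A_{i,b}$ to any $x_{ij}$. This gives (3). ◀

Section 4 proves the following.

▶ **Theorem 7.** *If the threshold LP is feasible, then there is an allocation with makespan at most $9/5$ and at most one huge job per machine.*

Theorem 2 follows from Lemma 6, Theorem 7, and the case $q=2$ of Theorem 3.

**Proof of Corollary 4.** If some $p_j>1$, output an infeasible LP. Otherwise, round each huge size down to the nearest number $\theta+k\varepsilon$ with $k\in\mathbb N_0$. The threshold LP of the rounded instance has size $O(n^2/\varepsilon)$, and it is feasible if $\mathrm{OPT}\le1$. If it is feasible, take the allocation from Theorem 7. Restoring the sizes adds at most $\varepsilon$ to each load. ◀

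## 3 Lower bound

As in [10], we use pairs of machines that share an odd number of jobs. The new feature is a chain of displacements that forces a job of size 1 onto *both* machines of some pair.

**Proof of Theorem 3.** For an integer $k\ge2$, define $c$ and $P$ by
$$P=\frac{2q-1}{q}\,c=\Big(1-\frac1k\Big)(2-c).$$
As $k\to\infty$, the value $c$ tends to $2q/(3q-1)<1$ from below, and $P$ tends to $(4q-2)/(3q-1)>1$. Choose $k$ large enough that $P\ge1$.

The instance has $k$ disjoint blocks. Each block has machines $i_1,i_2,i_3$ and the following jobs:

- a job $j_1$ of size $c$, allowed on $i_1$ and $i_2$;
- a job $j_2$ of size $1$, allowed on $i_2$ and $i_3$;
- $2q-1$ *shared* jobs of size $c/q$, allowed on $i_1$ and $i_3$.

One further job $j_0$ of size 1 is allowed on machine $i_1$ of every block.

Suppose that an allocation has makespan below $1+c$, and consider the block containing $j_0$. There, $j_1$ must be on $i_2$, and hence $j_2$ must be on $i_3$. One of $i_1,i_3$ receives at least $q$ shared jobs in addition to its job of size 1. This is a contradiction, so $\mathrm{OPT}\ge1+c$.

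For the fractional solution, let $e_j$ be the unit vector of job $j$, and let $u$ be the indicator vector of the shared jobs of a block. Then $p^{\mathsf T}u=P$. In every block, set
$$\begin{aligned}
x_{i_1}&=\tfrac1k\,e_{j_0}+\big(1-\tfrac1k\big)\big(e_{j_1}+\tfrac{1-c}{P}\,u\big),\\
x_{i_2}&=\tfrac1k\,e_{j_1}+\big(1-\tfrac1k\big)\,e_{j_2},\\
x_{i_3}&=\tfrac1k\,e_{j_2}+\big(1-\tfrac1k\big)\,\tfrac1P\,u.
\end{aligned}$$
Every job is covered exactly once. Every vector in these convex combinations lies in $[0,1]^{\mathcal J}$ and has load at most 1. Only shared jobs occur fractionally in them, which is permitted because $c/q<2/(3q-1)\le1/r$. Hence $\mathrm{LP}_r$ is feasible for $T=1$. Letting $k\to\infty$ proves the theorem. ◀

## 4 Proof of integrality gap

Section 4.1 states a criterion for the vanishing of homology, and Section 4.2 derives Theorem 7 from it. Sections 4.3 and 4.4 prove the criterion.

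We use the long exact homology sequence and the following consequence of it. If all successive quotients of a filtered chain complex have $H_d=0$, then so does the complex. To *filter by* a part of a face means to order the possible values of this part compatibly with inclusion, and to add the corresponding faces in that order.

### 4.1 Criterion for vanishing homology

The induction needs a class of instances that is closed under partial decisions. Huge jobs do not appear in it explicitly. Instead, a machine is *on* if it keeps room for a huge job, and *off* otherwise.

▶ **Definition 8** (System)**.** A *system* $\mathcal A$ consists of machines and of small and medium jobs. Each job has a possibly empty set $\Gamma(j)$ of machines, and is either *required* or *optional*. Each machine $i$ has a budget $\kappa_i\le1$, possibly negative, and one or both of the following modes:

- *off*, with capacity $c_i\in\{\kappa_i+\theta,\infty\}$;
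- *on*, with capacity $s_i\in[\kappa_i-1/5,\ \kappa_i]$.

A machine is *free* if it can only be off, *reserved* if it can only be on, and *open* if it has both modes. Every open machine satisfies $s_i\ge0$ and has a formal element called its *switch*.

Consider a set $\sigma$ of switches and of pairs $(j,i)$ with $i\in\Gamma(j)$. A pair places a copy of $j$ on $i$, and a job may have copies on several machines. An open machine is on exactly when its switch is in $\sigma$. We call $\sigma$ a *placement* if all capacities are respected and every required job has at least one copy. Its *degree* is $|\sigma|$ minus the number of required jobs.

The placements form the basis of a chain complex $C(\mathcal A)$. Its boundary is the simplicial boundary, with terms omitted when they leave a required job without a copy. Since $s_i\le c_i$, this is a relative augmented simplicial chain complex with shifted degrees. To fix signs, we order the switches first and then the pairs, grouped by job.

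▶ **Definition 9** (Certificate)**.** A *certificate* for $\mathcal A$ consists of numbers $y_{ij}\ge0$ for $i\in\Gamma(j)$ with $\sum_i y_{ij}\le1$, a number $a_i\in[0,1]$ for every open machine, and a real number $z_i$ for every machine. With $\ell_i=\sum_jp_jy_{ij}$ and $\ell_i^{\rm s}=\sum_{j\text{ small}}p_jy_{ij}$, they must satisfy
$$\begin{array}{ll}
z_i\le\min\{\kappa_i,\ \ell_i\}&\text{if $i$ is free,}\\[2pt]
z_i\le\min\{\kappa_i-\theta,\ \ell_i^{\rm s}\}&\text{if $i$ is reserved,}\\[2pt]
z_i\le a_is_i+\min\{(1-a_i)\kappa_i,\ \ell_i\}&\text{if $i$ is open.}
\end{array}$$
On open machines we also require $y_{ij}\le1-a_i$ for all $j$, and $\sum_{j\text{ medium}}y_{ij}\le1-a_i$. The *value* of the certificate is
$$\Psi=\sum_iz_i-\sum_{j\text{ required}}p_j.$$

Note that $z_i\le\kappa_i$ holds on open machines too, because $s_i\le\kappa_i$.

▶ **Theorem 10.** *If $\mathcal A$ has a certificate of value $\Psi$, then $H_d(C(\mathcal A))=0$ for all $d<\Psi/\theta$.*

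### 4.2 From the criterion to an allocation

Let $x$ solve the threshold LP. For disjoint sets $S,Q$ of huge jobs, consider the sets $\sigma$ of pairs $(j,i)$, $i\in\Gamma(j)$, with these properties:

- every machine has load at most $9/5$ and at most one huge job;
- every small job, every medium job, and every job in $Q$ has at least one copy;
- no huge job outside $S\cup Q$ has a copy.

They span a chain complex $K(S,Q)$. Its boundary and degrees are defined as above, with the jobs in the second item regarded as required.

▶ **Lemma 11.** *$H_d(K(S,\emptyset))=0$ for all $d<|S|$.*

**Proof.** On each machine $i$ that allows a job of $S$, choose a smallest such job, and let $b_i$ be its size. Regard the pair formed by this job and $i$ as the switch of $i$. Filter by the set $Z$ of all other pairs in $\sigma$ that involve huge jobs.

The quotient for a fixed $Z$ is $C(\mathcal A)$ with degrees raised by $|Z|$, for the following system $\mathcal A$. All small and medium jobs are required, all budgets are $1$, and all off-capacities are $9/5$. A machine with a pair $(j,i)\in Z$ is reserved, with $s_i=9/5-p_j$. Every other machine with a switch is open, with $s_i=9/5-b_i$. The remaining machines are free.

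For every machine let
$$a_i=\sum_{j\in S}x_{ij},\qquad L_i=\sum_{j\text{ not huge}}p_jx_{ij}.$$
Set $z_i=\theta a_i+L_i$, and subtract $\theta$ from this if $i$ is reserved. Set $y_{ij}=\min\{x_{ij},1-a_i\}$ on open machines and $y_{ij}=x_{ij}$ elsewhere. We check that this is a certificate.

If $i$ is free, then $a_i=0$, and (1) suffices.

If $i$ is reserved, then (1) gives $\theta a_i+L_i\le1$, so $z_i\le1-\theta$. By (2), medium jobs contribute at most $\theta(1-a_i)$ to $L_i$, so $z_i\le\ell_i^{\rm s}$.

If $i$ is open, then (2) gives $\sum_{j\text{ medium}}x_{ij}\le1-a_i$. By (1),
$$z_i\le\theta a_i+1-b_ia_i=a_is_i+(1-a_i).$$
The function $t\mapsto\sum_{j\text{ small}}p_j(x_{ij}+t-1)_+$ is convex and vanishes at $0$. By (3), it is at most $(1-b_i)t$ at $t=A_{i,b_i}$, and hence also at $t=a_i\le A_{i,b_i}$. This says that $L_i-\ell_i\le(1-b_i)a_i$, which is equivalent to $z_i\le a_is_i+\ell_i$.

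Since $x$ covers each job exactly once, the value of the certificate is $\theta(|S|-|Z|)$. By Theorem 10, no quotient has homology in a degree below $|S|$. ◀

The next step is a version of the topological Hall theorem [2, 12].

**Proof of Theorem 7.** Let $j\notin S\cup Q$ be huge. Then $K(S,Q)$ is a subcomplex of $K(S+j,Q)$, and the quotient is $K(S,Q+j)$ with degrees raised by one. We obtain an exact sequence
$$H_{d+1}(K(S+j,Q))\to H_d(K(S,Q+j))\to H_d(K(S,Q))\to H_d(K(S+j,Q)).$$
By Lemma 11 and induction on $|Q|$, it follows that $H_d(K(S,Q))=0$ whenever $d<|S|$. Taking $S=\emptyset$ and $d=0$ in the sequence, we see that $H_0(K(\emptyset,Q+j))$ maps onto $H_0(K(\emptyset,Q))$.

The rounding theorem of [11] states that if jobs of size at most $\theta$ have a fractional allocation with loads at most 1, then they have an integral one with loads at most $1+\theta$. Hence $K(\emptyset,\emptyset)$ has a basis element of degree 0. This element is a cycle. It is not a boundary, because the boundary of a basis element of degree 1 is a difference of two basis elements. Thus $H_0(K(\emptyset,\emptyset))\ne0$.

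By the surjections above, $H_0(K(\emptyset,Q))\neq0$ when $Q$ is the set of all huge jobs. Any basis element of degree 0 in this complex is the desired allocation. ◀

### 4.3 Closing machines

Fix a system with a certificate of value $\Psi$. We will filter its complex so that each quotient is either acyclic or of the form $C(\mathcal A')$ with degrees raised by some $\delta$. A quotient of the second kind is called a *piece*. If $\mathcal A'$ comes with a certificate of value $\Psi'$, the *surplus* of the piece is
$$\Psi'+\theta\delta-\Psi.$$
Pieces may be split further, in which case surpluses add. If all pieces satisfy Theorem 10 and have surplus at least $\rho$, then the filtered complex has
$$H_d=0\quad\text{for all } d<(\Psi+\rho)/\theta.\tag{4}$$

To *close* a machine $i$, filter by the pairs and the switch on $i$. A piece is determined by the mode of $i$ and the set $F$ of jobs on it. Its system is obtained by deleting $i$ and making all jobs of $F$ optional. We restrict the certificate accordingly.

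Each required job $j\in F$ adds $p_j$ to the value. Each optional job in $F$ adds one to $\delta$, and hence $\theta\ge p_j$ to the surplus. The switch, if present, also adds one to $\delta$. Finally, $z_i$ is lost. By Definition 9, the surplus is therefore at least
$$p(F)-\kappa_i\ \text{ for an off-piece},\qquad p(F)-\kappa_i+\theta\ \text{ for an on-piece}.\tag{5}$$

An optional job lets us discard all pieces in which it would still fit.

▶ **Lemma 12** (Closing $i$ against $j$)**.** *Let $j$ be optional and $i\in\Gamma(j)$. Machine $i$ can be closed so that, in every piece, $p(F)+p_j$ exceeds the capacity of $i$ in its mode. Then:*

1. *Off-pieces occur only if $c_i<\infty$, and they have surplus at least $\theta-p_j$.*
2. *All pieces have surplus at least $3/5-p_j$.*
3. *Suppose that $s_i\ge p_j$ and every required job has at least two machines. Then the on-pieces can be split into pieces of total surplus at least $2/5$.*

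**Proof.** Filter by the pairs and the switch on $i$, ignoring the pair $(j,i)$. If this pair can be added without exceeding the capacity, then the quotient is a cone with apex $(j,i)$, since $j$ is optional. It is therefore acyclic. The other quotients are the claimed pieces.

Items 1 and 2 follow from (5), using $c_i=\kappa_i+\theta$ and $s_i\ge\kappa_i-1/5$.

For item 3, we have $p(F)>s_i-p_j\ge0$, so $F$ is nonempty. If $F$ contains an optional job, the surplus is at least $2\theta-\kappa_i\ge3/5$. Otherwise, pick any $j'\in F$. By (5), the surplus is at least $p_{j'}-1/5$. In the system of this piece, $j'$ is optional and still has a machine. Closing that machine against $j'$ adds at least $3/5-p_{j'}$. ◀

### 4.4 Analysis

**Proof of Theorem 10.** We use induction on the sum of five numbers: those of machines, open machines, required jobs, pairs $(j,i)$ with $i\in\Gamma(j)$, and finite off-capacities. Every system constructed below is smaller than $\mathcal A$ in this sense. In each case, we assume that no earlier case applies.

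**Case 1: A required job $j$ has at most one machine.** If it has none, the complex is zero. If $\Gamma(j)=\{i\}$, delete $j$, and subtract $p_j$ from $\kappa_i$, $z_i$, and the capacities of $i$. Neither the complex nor $\Psi$ changes.

The inequalities of Definition 9 are preserved. For an open machine, this is because $a_is_i$ drops by $a_ip_j$ and the minimum drops by at most $(1-a_i)p_j$. If an open machine now has $s_i<0$, no placement contains its switch, and we declare it free. Its inequality then implies $z_i\le\min\{\kappa_i,\ell_i\}$, as needed.

**Case 2: A reserved machine $i$ has $s_i<1/2$, or allows a job $j$ with $p_j>s_i$.** If $s_i<1/2$, close $i$. Since $\kappa_i<7/10$, every surplus is positive by (5). Otherwise $j$ is medium and is never placed on $i$. Removing $i$ from $\Gamma(j)$ changes neither the complex nor $\ell_i^{\rm s}$.

**Case 3: An optional job $j$ has a machine $i$.** If $i$ is free or $s_i\ge p_j$, items 1 and 3 of Lemma 12 give pieces of nonnegative surplus.

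Otherwise, $i$ is open and $s_i<p_j<\theta$. In the subcomplex where $i$ is off, close $i$ against $j$. The surpluses are nonnegative by item 1. The quotient by this subcomplex is a single piece with $\delta=1$, in which $i$ has become reserved. We have $z_i\le\kappa_i$ and
$$z_i\le a_is_i+\ell_i\le a_i\theta+(1-a_i)\theta+\ell_i^{\rm s}=\theta+\ell_i^{\rm s}.$$
Replacing $z_i$ by $z_i-\theta$ therefore gives a certificate, and the surplus is zero.

From now on, optional jobs have no machines, and we ignore them.

**Case 4: Some machine $i$ has $c_i<\infty$.** Let $\mathcal A'$ be the system with $c_i=\infty$ and the same certificate. The quotient $D=C(\mathcal A')/C(\mathcal A)$ is spanned by the placements in which $i$ is off and has load above $\kappa_i+\theta$. Closing $i$ in $D$ gives pieces of surplus at least $\theta$. For $d<\Psi/\theta$, both ends of the exact sequence
$$H_{d+1}(D)\to H_d(C(\mathcal A))\to H_d(C(\mathcal A'))$$
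vanish, by (4) and by induction.

From now on, all off-capacities are infinite.

**Case 5: An open machine $i$ has $s_i\ge1/2$.** The placements with load at most $s_i$ on $i$ form an acyclic subcomplex, namely a cone whose apex is the switch. It suffices to consider the quotient $D$, in which $i$ is off and has load above $s_i$.

Let $j_1,\dots,j_k$ be the jobs allowed on $i$ that are larger than $s_i$, in nondecreasing order of size. They are all medium. Let $D_t\subseteq D$ be the subcomplex in which none of $j_1,\dots,j_t$ is on $i$, so that $D_0=D$.

The quotient $D_{t-1}/D_t$ is a piece with $\delta=0$. In its system, $i$ is free with infinite capacity, $j_t$ is optional, and $j_1,\dots,j_t$ are no longer allowed on $i$. The new value $\ell_i'$ satisfies $\ell_i'\ge\ell_i-(1-a_i)p_{j_t}$. Hence
$$z_i\le a_is_i+\ell_i\le\ell_i'+p_{j_t}.$$
Replacing $z_i$ by $z_i-p_{j_t}$ gives a certificate, and the surplus is zero.

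In $D_k$, close $i$. Each set $F$ that occurs has $p(F)>s_i$ and consists of jobs of size at most $s_i$. It therefore has at least two elements, and its smallest job $j$ satisfies $p_j\le p(F)/2$. Close a second machine of $j$ against $j$. The total surplus is at least
$$p(F)-\kappa_i+\frac35-\frac{p(F)}2=\frac{(p(F)+1/5)+1}{2}-\kappa_i\ge0,$$
since $\kappa_i\le s_i+1/5<p(F)+1/5$ and $\kappa_i\le1$.

From now on, every open machine has $s_i<1/2$, and hence $\kappa_i<7/10$. Call a job $j$ an *edge* if $\Gamma(j)$ consists of exactly two machines, both open and both with $s_i<p_j$.

**Case 6: Some job $j$ is not an edge.** Let $\mathcal A^-$ be the system without $j$. Subtracting $p_jy_{ij}$ from each $z_i$ gives it a certificate of value at least $\Psi$. Let $\mathcal A^\circ$ be the system in which $j$ is optional. The original certificate has value $\Psi+p_j$ for it.

The quotient $C(\mathcal A^\circ)/C(\mathcal A^-)$ is $C(\mathcal A)$ with degrees raised by one. Thus
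$$H_{d+1}(C(\mathcal A^\circ))\to H_d(C(\mathcal A))\to H_d(C(\mathcal A^-))$$
is exact. By (4), it suffices to split $C(\mathcal A^\circ)$ into pieces whose surplus, measured from $\Psi+p_j$, is at least $\theta-p_j$. We take the first of the following options that applies.

- If a machine of $\Gamma(j)$ is free, closing it against $j$ leaves no piece at all.
- If $p_j\le2/5$, close two machines against $j$. The surplus is at least $2(3/5-p_j)\ge\theta-p_j$.
- If $s_i\ge p_j$ for some $i\in\Gamma(j)$, apply item 3 of Lemma 12. There are no off-pieces, and the surplus is at least $2/5>\theta-p_j$.
- Otherwise, every machine of $\Gamma(j)$ has $s_i<p_j$, and is open because Case 2 does not apply. Since $j$ is not an edge, there are at least three such machines. Close three of them against $j$. Only on-pieces occur. The first closing contributes at least $3/5-p_j$. By (5), each of the other two contributes at least $\theta-\kappa_i>1/10$. The total is at least $\theta-p_j$.

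**Case 7: Every job is an edge.** Machines that are not open allow no jobs, have nonnegative capacity, and satisfy $z_i\le0$. We may discard them. The open machines and the jobs form a multigraph $G$. Let $I(G)$ be the augmented chain complex of its independent sets, graded by cardinality.

The switches in a placement form an independent set. Map a placement to this set if every job has exactly one copy, and to zero otherwise. This is a chain map $C(\mathcal A)\to I(G)$. For a fixed independent set of switches, each job may independently occupy any nonempty subset of its ends that are off. These choices form a product of simplices. Filtering by the switches therefore shows that the map induces an isomorphism in homology.

We use the following weighted variant of [1, Theorem 4.1], which is proved afterwards.

▶ **Fact 13.** *Let $w_u\ge0$ for every vertex $u$ of $G$, and let $\beta_{u,e}\ge0$ for every edge $e$ at $u$. Suppose that $\sum_e\beta_{u,e}\le\theta$ for all $u$, and that every edge $e$ with ends $u,v$ satisfies*
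$$(\sqrt{w_u}\,\xi+\sqrt{w_v}\,\zeta)^2\le\beta_{v,e}\,\xi^2+\beta_{u,e}\,\zeta^2\qquad\text{for all }\xi,\zeta\in\mathbb R.\tag{6}$$
*Then $H_d(I(G))=0$ whenever $\theta d<\sum_uw_u$.*

Scale down $y$ on each machine, if necessary, until $\ell_u\le(1-a_u)\kappa_u$. This is possible because $\kappa_u\ge s_u\ge0$, and the certificate remains valid. We now have
$$y_{ue}\le1-a_u,\qquad \ell_u\le(1-a_u)\theta,\qquad \Psi\le\sum_ua_us_u-\sum_{e=uv}p_e(1-y_{ue}-y_{ve}).\tag{7}$$

Suppose an edge $e=uv$ has $y_{ue}+y_{ve}<1$ and $a_u>0$. Decrease $a_u$ and increase $y_{ue}$ at the same rate, until $a_u=0$ or $y_{ue}+y_{ve}=1$. This preserves (7), since $s_u<p_e\le\theta$. After finitely many such steps, every edge satisfies $a_u=a_v=0$ or $y_{ue}+y_{ve}=1$.

Define
$$w_u=a_us_u,\qquad \beta_{u,e}=\frac{p_ey_{ue}}{1-a_u},$$
with $\beta_{u,e}=0$ if $a_u=1$. By (7), $\sum_e\beta_{u,e}\le\theta$ and $\sum_uw_u\ge\Psi$.

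It remains to check (6). It is trivial if $a_u=a_v=0$. Otherwise $y_{ue}+y_{ve}=1$, so $a_u\le y_{ve}$ and $a_v\le y_{ue}$. If $a_v=0$, then $w_v=0$ and $w_u\le p_ey_{ve}=\beta_{v,e}$, which suffices. The case $a_u=0$ is symmetric.

If both are positive, then both are below 1. Let $\lambda=a_u/y_{ve}$ and $\mu=a_v/y_{ue}$, which lie in $(0,1]$. Then
$$\frac{w_u}{\beta_{v,e}}+\frac{w_v}{\beta_{u,e}}\le\lambda(1-\mu y_{ue})+\mu(1-\lambda y_{ve})=\lambda+\mu-\lambda\mu\le1,$$
and (6) follows from the Cauchy–Schwarz inequality. Fact 13 completes the proof. ◀

**Proof of Fact 13.** Fix $d\ge0$ with $\theta d<\sum_uw_u$. Increase all $\beta_{u,e}$ slightly, so that their sum at each vertex is at most some $\theta'$ with $\theta'd<\sum_uw_u$. Now (6) is strict for $(\xi,\zeta)\ne0$, so we may also increase all $w_u$ slightly and assume that they are positive. Let $W=\sum_uw_u$.

View chains as elements of the exterior algebra on orthonormal vectors $e_u$, and let $\omega=\sum_u\sqrt{w_u}\,e_u$. After rescaling the basis, the boundary of $I(G)$ is the contraction $\iota_\omega$, which is adjoint to $f\mapsto\omega\wedge f$.

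Suppose that $H_d(I(G))\ne0$. Then there is a cycle $f\ne0$ of degree $d$ that is orthogonal to all boundaries. Orthogonality means that $\omega\wedge f$ vanishes on independent sets. Since $\iota_\omega f=0$, we have $\iota_\omega(\omega\wedge f)=Wf$, and hence
$$\|\omega\wedge f\|^2=W\|f\|^2.$$

For each dependent set $U$ of size $d+1$, choose an edge $e=uv$ inside it. Only the removal of $u$ or $v$ can make $U$ independent. By (6),
$$(\omega\wedge f)_U^2=\big(\sqrt{w_u}\,f_{U-u}\pm\sqrt{w_v}\,f_{U-v}\big)^2\le\beta_{v,e}\,f_{U-u}^2+\beta_{u,e}\,f_{U-v}^2.$$
Sum this over all $U$. For an independent set $X$, a vertex $v\in X$, and an edge $e$ at $v$, the term $\beta_{v,e}f_X^2$ appears at most once. Therefore $W\|f\|^2\le\theta'd\,\|f\|^2$, a contradiction. ◀
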